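# Stability Barriers for Finite Harmonic Models of Periodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a finite time-invariant harmonic model can reproduce the stability of a linear periodic system. A model may be any holomorphic function of the periodic state matrix that returns shifted copies of the true eigenvalues on constant diagonal matrices. We consider complex systems with $n\ge2$ states, whose state matrix has norm at most $M$ and total variation at most $V\ge\pi M$. If $M$ exceeds half the fundamental frequency, the least worst-case error in the spectral abscissa with harmonics $|k|\le m$ has exact order $m^{-1/(n-1)}$. A Lyapunov test that resolves stability margins $\epsilon$ on this class therefore needs of the order of $\epsilon^{-(n-1)}$ harmonics. The rate is attained by the Toeplitz truncation with a suitable diagonal damping, which is Hurwitz at every order for every stable system of the class. Above the same threshold on $M$, and with no prescribed bound on the variation, every nondissipative model of any size makes some stable two-state system unstable. Both barriers disappear below the threshold.

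## I. Introduction

Harmonic modelling replaces a linear time-periodic (LTP) system by an equivalent time-invariant system of infinite dimension [1], [2]. Its appeal, notably in power electronics and electrical drives [3], is that Lyapunov equations, Riccati equations and matrix inequalities can then be used as for constant systems. Standard solvers need a finite matrix, and they react to all of its eigenvalues.

Riedinger and Daafouz [4] found that the obvious finite matrix is unsuitable. The truncated harmonic state matrix has eigenvalues attached to the truncation boundary. These move vertically as the order grows and can stay in the right half-plane, so a stable system may have no stable truncation. The known remedies go around this difficulty. One can solve for the symbol of the Lyapunov operator [4], impose a Toeplitz structure on the unknown of a matrix inequality [5], retain only eigenvalues in a bounded region [6], [7], or extract the monodromy matrix by projection [8]. None of them says whether some better finite matrix would have the right stability properties, or how large it would have to be.

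We answer these questions for a class of models that includes Toeplitz truncations with windows or damping, Galerkin projections, collocation, finite differences and holomorphic nonlinear corrections of them. Suppose the norm bound on the state matrix exceeds half the fundamental frequency.

- No nondissipative model preserves stability, whatever its size (Theorems 1 and 2).
- Dissipation has an unavoidable cost. On complex $n$-state systems, every harmonic model of order $m$ has worst-case abscissa error at least $c\,(2m+1)^{-1/(n-1)}$, with $c$ explicit and independent of $n$. Systems containing only the harmonics $0,\pm1$ already force this error (Theorem 3).
- Under a bound on the total variation, a diagonal damping preserves stability at every order and attains this rate (Theorems 4 and 5).

These are worst-case statements about the whole spectrum of a model. They place no restriction on methods that sort or project eigenvalues. To our knowledge, no lower bound of this kind was available for harmonic models.

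The results are analogous to the order barriers of Godunov [9] and Dahlquist [10], and to the lattice no-go theorem of Nielsen and Ninomiya [11]. As in [10], the proofs use functions with positive real part. The test systems come from the rotating-frame construction familiar from [12]. Damping high harmonics is the idea of spectral viscosity [13], although a damping that vanishes on the low harmonics cannot work here.

Section II collects preliminaries and Section III defines the models. Section IV proves a spectral inequality satisfied by every model and applies it to nondissipative ones. Section V establishes the order barrier, and Section VI constructs a model that attains it. Section VII gives an exactly solvable example, and Section VIII concludes.

**Notations:** Time is scaled so that the period is $2\pi$; all rates are thus in units of the fundamental frequency. We write $j=\sqrt{-1}$, $A^*$ for the conjugate transpose, $Id$ for the identity, $E_{pq}$ for the matrix units and $\otimes$ for the Kronecker product. Norms are Euclidean, $\ell^2$, or induced by these. The spectral abscissa $\alpha(H)$ is the largest real part of an eigenvalue of $H$. Unless stated otherwise, $C$ denotes constants depending only on $n$, $M$ and $V$.

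## II. Mathematical Preliminaries

### A. The harmonic state operator

Let $\mathcal C_n(M)$ be the set of $2\pi$-periodic, right-continuous functions $A:\mathbb R\to\mathbb C^{n\times n}$ of bounded variation with $\|A(t)\|\le M$. Let $\mathcal C_n(M,V)$ be the subset whose variation over a period is at most $V$. Square and sawtooth waves are allowed.

Write $A_k$ for the Fourier coefficients of $A$. On $\ell^2(\mathbb Z,\mathbb C^n)$, set
$$(\mathcal AX)_k=\sum_lA_{k-l}X_l,\qquad(\mathcal NX)_k=jkX_k .$$
Then $\|\mathcal A\|\le M$, and $\mathcal A-\mathcal N$ represents the operator $x\mapsto Ax-\dot x$ on periodic $H^1$ functions. The compressions to $|k|\le m$ are denoted $\mathcal A_m$ and $\mathcal N_m$.

Let $\Phi$ be the transition matrix of $\dot x=A(t)x$, and write the eigenvalues of $\Phi(2\pi,0)$ as $e^{2\pi\zeta_p}$. The spectrum of $\mathcal A-\mathcal N$ consists of the eigenvalues
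$$\Sigma(A)=\bigcup_{p=1}^n(\zeta_p+j\mathbb Z),$$
which are the Floquet exponents [4], [6]. The growth rate is $\alpha_F(A)=\max_p\operatorname{Re}\zeta_p\in[-M,M]$. We call the system *stable* if $\alpha_F(A)<0$.

**Lemma 1.** *Let $A\in\mathcal C_n(M,V)$. If $X,\mathcal NX\in\ell^2$, then*
$$|X_k|+|(\mathcal AX)_k|+|(\mathcal A^*X)_k|\le C\,\frac{\|X\|+\|\mathcal NX\|}{1+|k|}.\tag{1}$$
*If $|\zeta|\le M$ and $\zeta\notin\Sigma(A)$, then*
$$\|(\mathcal A-\mathcal N-\zeta)^{-1}\|\le C\min\{1,\operatorname{dist}(\zeta,\Sigma(A))\}^{-n}.\tag{2}$$

*Proof.* Let $x$ have Fourier coefficients $X_k$. The supremum and the variation of $x$, and hence those of $Ax$ and $A^*x$, are at most $C(\|X\|+\|\mathcal NX\|)$. Integration by parts gives (1).

Put $\Psi(t,t')=e^{-\zeta(t-t')}\Phi(t,t')$. Its norm is at most $e^{4\pi M}$ for $0\le t'\le t\le2\pi$. The periodic solution of $\dot x=(A-\zeta)x+f$ has initial value
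$$x(0)=(Id-\Psi(2\pi,0))^{-1}\int_0^{2\pi}\Psi(2\pi,t)f(t)\,dt .$$
By Cramer's rule, the inverse has norm at most $C\prod_p|1-e^{2\pi(\zeta_p-\zeta)}|^{-1}$. Moreover, $|1-e^{2\pi u}|\ge c\min\{1,\operatorname{dist}(u,j\mathbb Z)\}$ for an absolute constant $c>0$. Variation of constants now gives (2). ∎

### B. Two classical inequalities

If $u(z)=\sum_qu_qz^q$ is holomorphic with $\operatorname{Re}u\ge0$ for $|z|<r$, then Carathéodory's inequality [14] states that
$$|u_q|\le2r^{-q}\operatorname{Re}u_0,\qquad q\ge1.\tag{3}$$

For a Hermitian matrix $X$ and any matrix $Y$ of the same size,
$$|\operatorname{tr}e^{X+Y}|\le e^{\|Y\|}\operatorname{tr}e^X.\tag{4}$$
Indeed, Hölder's inequality for Schatten norms bounds the trace norm of $(e^{X/k}e^{Y/k})^k$ by the right-hand side, and the Lie product formula gives (4); see [15] for both tools.

## III. Problem Statement

Let $\mathcal C$ be one of the classes $\mathcal C_n(M)$ or $\mathcal C_n(M,V)$.

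**Definition 1.** A *finite model of size $N$* on $\mathcal C$ is a map $H:\mathcal C\to\mathbb C^{nN\times nN}$ with the following properties.

- **(H1)** If $z\mapsto A_z$ is a complex affine map from an open subset of some $\mathbb C^q$ into $\mathcal C$, then $z\mapsto H(A_z)$ is holomorphic.
- **(H2)** There are numbers $\mu_1,\dots,\mu_N$, called the *free modes*, such that for every constant $A=\operatorname{diag}(a_1,\dots,a_n)\in\mathcal C$ the eigenvalues of $H(A)$, with multiplicity, are the $a_p+\mu_l$.

The model is *harmonic of order $m$* if $N=2m+1$ and all $\operatorname{Im}\mu_l$ are integers. It is *nondissipative* if, for every $A$, the spectrum of $H(-A^*)$ is the image of the spectrum of $H(A)$ under $\lambda\mapsto-\bar\lambda$.

No convergence, sparsity or norm bound is assumed. The main examples are the *linear models*
$$H(A)=Id_n\otimes D+\big(\tau(a_{pq})\big)_{p,q=1}^n,\tag{5}$$
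where $\tau$ is a complex linear map from scalar periodic functions to $N\times N$ matrices with $\tau(1)=Id_N$. Their free modes are the eigenvalues of $D$.

A linear model is called *positive* if $D^*=-D$ and $\tau(a)=\int a\,d\Pi$ for a measure $\Pi$ with positive semidefinite values. Such a model satisfies $H(-A^*)=-H(A)^*$, so it is nondissipative. The Cauchy–Schwarz inequality also gives
$$\|H(A)-Id_n\otimes D\|\le\sup_t\|A(t)\|.\tag{6}$$
The truncation $\mathcal A_m-\mathcal N_m$ is positive and harmonic of order $m$. Fourier collocation, centered differences and Galerkin projections on finite-dimensional spaces of periodic $H^1$ functions are also positive.

The Lyapunov equation of a model,
$$H(A)^*P+PH(A)+Id=0,\tag{7}$$
has a positive definite solution exactly when $\alpha(H(A))<0$. We therefore measure a model by
$$e(H)=\sup_{A\in\mathcal C_n(M,V)}|\alpha(H(A))-\alpha_F(A)|.$$
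The problem is to find the infimum $e_m$ of $e(H)$ over harmonic models of order $m$, and to decide whether (7) can have a positive definite solution for every stable system.

For small $M$ there is no obstruction. The following argument is that of Moan and Niesen [16].

**Proposition 1.** *If $M<1/2$, there is at every order a nondissipative harmonic model on $\mathcal C_n(M)$ with $\alpha(H(A))=\alpha_F(A)$ for all $A$.*

*Proof.* For a nonzero solution $x$, the point $x/|x|$ moves on the unit sphere with speed at most $M$. It travels less than $\pi$ in one period, so it cannot reach its antipode. Hence $\Phi(2\pi,0)$ has no eigenvalue in $(-\infty,0]$. The principal logarithm $\Lambda(A)=\frac1{2\pi}\log\Phi(2\pi,0)$ is then holomorphic in $A$. It equals $A$ on constant diagonal matrices and satisfies $\Lambda(-A^*)=-\Lambda(A)^*$. Take $H(A)=\Lambda(A)\otimes Id_{2m+1}-\mathcal N_m$. ∎

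From now on, $n\ge2$ and $M>1/2$.

## IV. Spectral Properties of Finite Models

### A. An inequality for the free modes

Condition (H2) describes a model only on constant diagonal matrices. We construct systems with zero growth rate which, after averaging, cannot be distinguished from such matrices up to order $n-1$.

Let $\xi=e^{2\pi j/n}$ and $Z=\operatorname{diag}(1,\xi,\dots,\xi^{n-1})$. For $z\in\mathbb C$ and $v\in\mathbb C^n$, combine this clock matrix with a weighted cyclic shift:
$$B_{z,v}=zZ+v_1E_{12}+\dots+v_{n-1}E_{n-1,n}+v_nE_{n1}.$$
Its characteristic polynomial is
$$\det(\lambda-B_{z,v})=\lambda^n-z^n-v_1\cdots v_n.\tag{8}$$
For an integer $\nu\ge1$, define
$$A_{z,v}(t)=j\nu\left(E_{11}-\tfrac12Id\right)+e^{j\nu tE_{11}}B_{z,v}e^{-j\nu tE_{11}}.\tag{9}$$
This function is affine in $(z,v)$ and has only the harmonics $0,\pm\nu$. If $|z|<r$ and all $|v_p|<r$, its norm is less than $\nu/2+2r$ and its variation is less than $2\pi\nu r$.

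The substitution $x=e^{j\nu tE_{11}}\tilde x$ gives the constant system with matrix $B_{z,v}-\frac{j\nu}2Id$. Let $\mathbb W$ be the set of $w\in\mathbb C^n$ with all $|w_p|=1$ and $w_1\cdots w_n=-1$, and put
$$\mathcal E_{\nu,r}=\{A_{z,zw}:|z|<r,\ w\in\mathbb W\}.$$
By (8), $B_{z,zw}$ is nilpotent. Every member of $\mathcal E_{\nu,r}$ thus has purely imaginary Floquet exponents.

**Lemma 2.** *Let $H$ be a finite model on a class containing $A_{z,v}$ whenever $|z|<r$ and all $|v_p|<r$. Suppose that an open set $\Omega$ contains the spectrum of $H(A)$ for every $A\in\mathcal E_{\nu,r}$. Let $f$ be holomorphic on $\Omega$ with $\operatorname{Re}f\ge0$, and put $F(\zeta)=\sum_lf(\zeta+\mu_l)$. Then, for $1\le q\le n-1$,*
$$\frac{\left|F^{(q)}(\frac{j\nu}2)-F^{(q)}(-\frac{j\nu}2)\right|}{q!}\le\frac2{r^q}\operatorname{Re}\left[F(\tfrac{j\nu}2)+(n-1)F(-\tfrac{j\nu}2)\right].\tag{10}$$

*Proof.* The system $A_{0,0}$ belongs to $\mathcal E_{\nu,r}$. Hence all $\mu_l\pm j\nu/2$ lie in $\Omega$, and
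$$U(z,v)=\operatorname{tr}f(H(A_{z,v}))=\sum_{a,b}c_{a,b}z^av^b$$
is holomorphic near the origin. Here $b$ is a multi-index.

For $w\in\mathbb W$, the function $z\mapsto\operatorname{tr}f(H(A_{z,zw}))$ is holomorphic on the whole disc $|z|<r$ and has nonnegative real part. By (3),
$$\Big|\sum_{a+|b|=q}c_{a,b}w^b\Big|\le2r^{-q}\operatorname{Re}U(0,0).$$
Average over $\mathbb W$, taking $w_1,\dots,w_{n-1}$ independent and uniform on the circle. The mean of $w^b$ vanishes unless $b_1=\dots=b_n$. Since $|b|\le q<n$, only $b=0$ survives. Therefore
$$|c_{q,0}|\le2r^{-q}\operatorname{Re}U(0,0).$$

The matrix $A_{z,0}$ is constant and diagonal, so (H2) gives
$$U(z,0)=F(\tfrac{j\nu}2+z)+\sum_{p=1}^{n-1}F(-\tfrac{j\nu}2+\xi^pz).$$
As $\sum_{p=1}^{n-1}\xi^{pq}=-1$, the left-hand side of (10) equals $|c_{q,0}|$. ∎

### B. Nondissipative models

The first consequence is that the instability found in [4] cannot be removed by a change of basis, window or order.

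**Theorem 1.** *Let $M>1/2$ and $b=\frac29(M-\frac12)$. For every finite model $H$ on $\mathcal C_2(M)$, of any size, there is a system $A\in\mathcal C_2(M)$ with purely imaginary Floquet exponents such that $H(A)$ has an eigenvalue with $|\operatorname{Re}\lambda|\ge b$.*

*If $H$ is nondissipative, $A$ can be chosen with $\alpha(H(A))\ge b$. Moreover, some stable system in $\mathcal C_2(M)$ then has a model with an eigenvalue in the open right half-plane.*

*Proof.* Take $\nu=\lceil b\rceil$ and $r=(M-\nu/2)/2$. Since $\nu<b+1$, we have $r>2b$.

Suppose the spectra of all $H(A)$, $A\in\mathcal E_{\nu,r}$, lie in the strip $\Omega=\{|\operatorname{Re}\lambda|<b\}$. Put $\beta=\pi/(2b)$ and $f(\lambda)=e^{-j\beta\lambda}$. On this strip,
$$\operatorname{Re}f(\lambda)=e^{\beta\operatorname{Im}\lambda}\cos(\beta\operatorname{Re}\lambda)>0.$$
The free modes lie in $\Omega$, so $F(\zeta)=F(0)e^{-j\beta\zeta}$ with $\operatorname{Re}F(0)>0$. Inequality (10), with $n=2$ and $q=1$, yields
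$$\beta r\tanh(\beta\nu/2)\le2 .$$
But $\beta r>\pi$, $\beta\nu/2\ge\pi/4$ and $\pi\tanh(\pi/4)>2$. This contradiction proves the first assertion.

The monodromy matrix of $-A^*$ is the inverse adjoint of that of $A$, so its Floquet exponents are also imaginary. If $H$ is nondissipative, replacing $A$ by $-A^*$ when necessary gives $\alpha(H(A))\ge b$. Since $\sup_t\|A(t)\|<M$, the stable system $A-\epsilon Id$ belongs to the class for small $\epsilon>0$. By (H1), its model has positive spectral abscissa when $\epsilon$ is small enough. ∎

For positive models, (6) gives $\alpha(H(A))\le M$. This trivial bound is asymptotically attained by a real system all of whose solutions are periodic.

**Theorem 2.** *Let $C_0=e^{5\pi}$ and $M>C_0$. There is a real, piecewise constant $A\in\mathcal C_2(M)$ with $\Phi(2\pi,0)=Id$ such that every positive model satisfies $\alpha(H(\tilde A))\ge M-C_0$ for some time shift $\tilde A$ of $A$.*

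*Proof.* Put $A^0=M\operatorname{diag}(1,-1)$, $J=E_{21}-E_{12}$, $h=\pi/(2M)$ and $L=\lfloor2M\rfloor\ge M$. The intervals $I_l=[(l-1)h,lh)$, $1\le l\le L$, are disjoint subsets of $[0,\pi)$. Let $A^l$ equal $MJ$ on $I_l$, $-MJ$ on $I_l+\pi$, and $A^0$ on the rest of the period.

The $A^l$, $l\ge1$, are time shifts of $A:=A^1$. Since $e^{MhJ}=J$ and $J^{-1}A^0J=-A^0$, the monodromy matrix of $A$ is
$$e^{(\pi-h)A^0}J^{-1}e^{(\pi-h)A^0}J=Id .$$

Set $\beta=\frac\pi{2M}(1+C_0/L)\le\pi/M$ and $\Theta=2\operatorname{tr}e^{j\beta D}>0$. Consider the entire function
$$\psi(z)=\operatorname{tr}\exp\Big(j\beta H\big(A^0+\textstyle\sum_lz_l(A^l-A^0)\big)\Big),\qquad z\in\mathbb C^L .$$
At the origin,
$$\psi(0)=\Theta\cos\beta M=-\Theta\sin\frac{\pi C_0}{2L}\le-\frac{\Theta C_0}L .$$
When all $|z_l|\le2$, the argument of $H$ has norm at most $5M$, because the perturbations have disjoint supports. By (4) and (6), $|\psi|\le\Theta C_0$ on this polydisc.

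Let $c_{l,k}$ be the coefficient of the monomial $z_l^k$ in $\psi$. Fix $k\ge1$ and unimodular numbers $u_l$. Average $\psi(\zeta u_1\eta_1,\dots,\zeta u_L\eta_L)$ over independent $k$-th roots of unity $\eta_l$. The coefficient of $\zeta^k$ in the average is $\sum_lc_{l,k}u_l^k$. Cauchy's estimate, with a suitable choice of the $u_l$, gives $\sum_l|c_{l,k}|\le2^{-k}\Theta C_0$. Summing over $k$, we obtain
$$\sum_{l=1}^L|\psi(\mathbf e_l)-\psi(0)|\le\Theta C_0,$$
where $\mathbf e_l$ are the coordinate vectors.

Consequently $\operatorname{Re}\operatorname{tr}e^{j\beta H(A^l)}\le0$ for some $l$. Then $H(A^l)$ has an eigenvalue with $\cos(\beta\operatorname{Re}\lambda)\le0$, so
$$|\operatorname{Re}\lambda|\ge\frac\pi{2\beta}=\frac M{1+C_0/L}\ge M-C_0 .$$
Finally, $-(A^l)^*=JA^lJ^{-1}$, so $H(A^l)$ is similar to $-H(A^l)^*$. Its spectrum is therefore symmetric about the imaginary axis. ∎

## V. The Order Barrier

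By Theorem 1, a model that preserves stability must dissipate. One might hope to confine the dissipation to high harmonics and leave the dominant eigenvalues almost unchanged. We now bound how far this can go.

Let $r=(M-\frac12)/2$ and
$$\operatorname{gap}(H)=\sup_{A\in\mathcal E_{1,r}}\alpha(H(A))-\alpha(H(0)).$$
If $V\ge\pi M$, all systems in this formula belong to $\mathcal C_n(M,V)$. They all have $\alpha_F=0$, so $e(H)\ge\operatorname{gap}(H)/2$.

**Theorem 3.** *Let $n\ge2$, $M>1/2$ and $V\ge\pi M$. Let $H$ be a finite model of size $N$ on $\mathcal C_n(M,V)$.*

1. *Without further assumptions,*
$$\operatorname{gap}(H)\ge\frac r{\pi(r+2n)N}.$$
2. *Let $\mu_*$ be a free mode with largest real part. Suppose that, for some $d\in(0,1]$, every free mode satisfies $\operatorname{Im}\mu_l=\operatorname{Im}\mu_*$ or $|\mu_l-\mu_*|\ge d$. Then*
$$\operatorname{gap}(H)\ge\frac{\min\{r,d\}}{16}\,N^{-1/(n-1)}.\tag{11}$$

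*Every harmonic model satisfies the assumption of part 2 with $d=1$.*

*Proof.* We may assume that the supremum defining the gap is finite. Let $\epsilon$ be any larger number. Since $A_{0,0}\in\mathcal E_{1,r}$, all free modes have real part less than $\epsilon$. For real $y$, define
$$S_q(y)=\sum_{l=1}^N(\epsilon+jy-\mu_l)^{-q},\qquad\rho(y)=\operatorname{Re}S_1(y).$$
The function $\rho$ is a sum of $N$ Poisson kernels. Thus $\rho>0$ and $\int_{\mathbb R}\rho=\pi N$.

Apply Lemma 2 with $\Omega=\{\operatorname{Re}\lambda<\epsilon\}$ and $f(\lambda)=(\epsilon+jy-\lambda)^{-1}$. For $1\le q\le n-1$, it gives
$$|S_{q+1}(y-\tfrac12)-S_{q+1}(y+\tfrac12)|\le\frac2{r^q}\left[\rho(y-\tfrac12)+(n-1)\rho(y+\tfrac12)\right].$$
Integration in $y$ yields
$$\int_{\mathbb R}|S_{q+1}(y+1)-S_{q+1}(y)|\,dy\le2\pi nNr^{-q}.$$
Because the model is finite, $S_{q+1}$ vanishes at infinity. Hence
$$|S_{q+1}(y)|\le\sum_{k\ge0}|S_{q+1}(y+k+1)-S_{q+1}(y+k)|,$$
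and the integral of $|S_{q+1}|$ over any unit interval is at most $2\pi nNr^{-q}$. Since $S_q'=-jqS_{q+1}$,
$$|S_q(y)-S_q(y')|\le2\pi nqNr^{-q}\qquad\text{if }|y-y'|\le1.\tag{12}$$

Let $\mu_*$ be a free mode with largest real part, and put $y_*=\operatorname{Im}\mu_*$ and $\delta=\epsilon-\operatorname{Re}\mu_*$. By (H2), $\operatorname{Re}\mu_*=\alpha(H(0))$. So $\delta$ tends to $\operatorname{gap}(H)$ as $\epsilon$ decreases to the supremum, and it suffices to bound $\delta$ from below.

1) The interval $[y_*,y_*+1]$ contains a point where $\rho\le\pi N$. By (12) with $q=1$,
$$\delta^{-1}\le\rho(y_*)\le\pi N+2\pi nN/r .$$

2) Take $q=n-1$. In $S_q(y_*)$, the modes with imaginary part $y_*$ contribute positive real numbers, one of which is $\delta^{-q}$. Every other mode satisfies $|\epsilon+jy_*-\mu_l|\ge|\mu_*-\mu_l|\ge d$. Therefore
$$\operatorname{Re}S_q(y_*)\ge\delta^{-q}-Nd^{-q}.$$
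All modes are at distance at least $d/2$ from $\epsilon+j(y_*+d/2)$, so $|S_q(y_*+d/2)|\le N(2/d)^q$. Combining these bounds with (12),
$$\delta^{-(n-1)}\le N\,\frac{2\pi n(n-1)+2^{n-1}+1}{\min\{r,d\}^{n-1}}.$$
The numerator equals $4\pi+3<16$ for $n=2$, and it grows by a factor of at most $3$ when $n$ increases by one. It is thus at most $16^{n-1}$, which proves (11). ∎

**Remark 1** (real systems). The matrix
$$A^{\mathbb R}=\begin{pmatrix}\operatorname{Re}A&-\operatorname{Im}A\\\operatorname{Im}A&\operatorname{Re}A\end{pmatrix}$$
is similar to $A\oplus\bar A$ by a constant unitary matrix. It has the same norm, variation and growth rate as $A$. For a linear model (5), $H(A^{\mathbb R})$ is similar to $H(A)\oplus H(\bar A)$. For linear models, Theorem 3 therefore holds with the same bounds on real systems with $2n$ states, and Theorem 1 holds on real systems with four states.

## VI. A Stability-Preserving Model of Optimal Order

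Put $s=1/(n-1)$. For $g\ge1$, define
$$H_m^g(A)=\mathcal A_m-\mathcal N_m-\Gamma_m,\qquad(\Gamma_mX)_k=\gamma_kX_k,\qquad\gamma_k=\frac g{(m+1-|k|)^s}.\tag{13}$$
This is a linear harmonic model of order $m$. It differs from the usual truncation only on the diagonal.

It is convenient to regard truncation as infinite damping. A *profile* is a sequence $(\gamma_k)_{k\in\mathbb Z}$ in $[0,\infty]$. We call $\lambda$ an *eigenvalue for the profile* if some nonzero $X\in\ell^2$ satisfies
$$(\lambda+jk+\gamma_k)X_k=(\mathcal AX)_k\ \text{ if }\gamma_k<\infty,\qquad X_k=0\ \text{ if }\gamma_k=\infty.\tag{14}$$
Extending (13) by $\gamma_k=\infty$ for $|k|>m$, we recover the eigenvalues of $H_m^g(A)$.

**Lemma 3.** *Let $A\in\mathcal C_n(M,V)$ and let $\lambda$ be an eigenvalue for a profile. There is an index $k_0$ with $\gamma_{k_0}<\infty$ and $|\lambda+jk_0+\gamma_{k_0}|\le M$ such that*
$$\min\{1,\operatorname{dist}(\lambda+\gamma_{k_0},\Sigma(A))\}^n\le C\sum_{l\in\mathbb Z}\frac{\min\{1,|\gamma_{k_0+l}-\gamma_{k_0}|\}}{(1+|l|)^3}.\tag{15}$$
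*The constant $C$ does not depend on the profile.*

*Proof.* Normalize $\|X\|=1$. By (14),
$$\sum_{\gamma_k<\infty}|\lambda+jk+\gamma_k|^2|X_k|^2\le M^2,$$
which gives $k_0$. Put $\zeta=\lambda+jk_0+\gamma_{k_0}$ and $\delta_l=\gamma_{k_0+l}-\gamma_{k_0}$. Since $\mathcal A$ commutes with shifts, we can reindex $X$ so that
$$(\zeta+jl+\delta_l)X_l=(\mathcal AX)_l$$
when $\delta_l$ is finite, and $X_l=0$ otherwise.

The number $\delta_l$ is real and $|\zeta|\le M$. Taking the imaginary and real parts of the scalar factor, we find for finite $\delta_l$ that
$$\max\{|l|,|\delta_l|\}\,|X_l|\le|(\mathcal AX)_l|+M|X_l|.\tag{16}$$
In particular, $\|\mathcal NX\|\le2M$. By (1), $|X_l|+|(\mathcal AX)_l|\le C/(1+|l|)$.

Let $W=(\mathcal A-\mathcal N-\zeta)X$. Then $W_l=\delta_lX_l$ if $\delta_l$ is finite, and $W_l=(\mathcal AX)_l$ otherwise. Together with (16), this gives
$$|W_l|\le C\,\frac{\min\{1,|\delta_l|\}}{1+|l|}.$$

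Put $\eta=\min\{1,\operatorname{dist}(\zeta,\Sigma(A))\}$. Since $\Sigma(A)$ is invariant under translation by $j$, the left-hand side of (15) is $\eta^n$. We may assume $\eta>0$.

Let $Y$ solve $(\mathcal A-\mathcal N-\zeta)^*Y=X$, that is,
$$\mathcal NY=X-\mathcal A^*Y+\bar\zeta Y.$$
By (2), $\|Y\|\le C\eta^{-n}$, and the equation then gives $\|\mathcal NY\|\le C\eta^{-n}$. Applying (1) to its right-hand side, we obtain $|Y_l|\le C\eta^{-n}(1+|l|)^{-2}$. Finally,
$$1=\|X\|^2=\langle Y,W\rangle\le\sum_l|Y_l|\,|W_l|,$$
and (15) follows. ∎

**Theorem 4.** *For $n\ge2$ and all $M,V>0$, there is $g_0=g_0(n,M,V)$ with the following property. If $g\ge g_0$, then for every $m\ge0$ and every $A\in\mathcal C_n(M,V)$,*
$$\alpha_F(A)-C_g\,(m+1)^{-1/(n-1)}\le\alpha(H_m^g(A))<\alpha_F(A),\tag{17}$$
*where $C_g$ depends only on $n,M,V,g$. In particular, for every stable system of the class, the Lyapunov equation (7) of $H_m^g$ has a positive definite solution at every order.*

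*Proof.* **Location of the eigenvalues.** Let $\lambda$ be an eigenvalue of $H_m^g(A)$. Take $k_0$ from Lemma 3 and put $\Delta=m+1-|k_0|\ge1$. If $|l|\le\Delta/2$, then $|k_0+l|\le m$, and the mean value theorem gives
$$|\gamma_{k_0+l}-\gamma_{k_0}|\le4g\Delta^{-1-s}|l|.$$
The terms of (15) with $|l|>\Delta/2$ sum to at most $C\Delta^{-2}\le Cg\Delta^{-1-s}$. Since $1+s=ns$, the whole sum is at most
$$Cg\Delta^{-ns}=Cg^{1-n}\gamma_{k_0}^n .$$
Thus, for $g_0$ large enough and $g\ge g_0$,
$$\min\{1,\operatorname{dist}(\lambda+\gamma_{k_0},\Sigma(A))\}\le\frac{\gamma_{k_0}}{2M+2}.\tag{18}$$

**Upper bound.** Suppose that $\operatorname{Re}\lambda\ge\alpha_F(A)$. Then $\operatorname{dist}(\lambda+\gamma_{k_0},\Sigma(A))\ge\gamma_{k_0}$. Also $0<\gamma_{k_0}\le M-\operatorname{Re}\lambda\le2M$. The right-hand side of (18) is then smaller than both $1$ and $\gamma_{k_0}$, a contradiction.

**Lower bound.** We may assume
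$$m\ge2M+1,\qquad(9n+12)\gamma_0<\tfrac12,\qquad\text{where }\gamma_0=g(m+1)^{-s}.$$
Indeed, the remaining orders are bounded in terms of $n,M,g$. For them, the estimate $\alpha(H_m^g(A))\ge-M-g$ suffices after enlarging $C_g$.

Join the constant profile $\gamma_0$ to the profile of $H_m^g$ by
$$\gamma_k^\theta=\begin{cases}\gamma_0+\theta(\gamma_k-\gamma_0),&|k|\le m,\\\gamma_0+\theta/(1-\theta),&|k|>m,\end{cases}\qquad0\le\theta\le1 .$$
Choose $\lambda_*\in\Sigma(A)$ with $\operatorname{Re}\lambda_*=\alpha_F(A)$ and $|\operatorname{Im}\lambda_*|\le1/2$.

Let $\lambda$ be an eigenvalue for $\gamma^\theta$ with $|\lambda+\gamma_0-\lambda_*|\le1/2$. Its index in Lemma 3 satisfies $|k_0|\le M+1$. Hence $\Delta\ge(m+1)/2$ and $\gamma_0\le\gamma^\theta_{k_0}\le\gamma_{k_0}\le2\gamma_0$. Within $|k|\le m$, the differences of $\gamma^\theta$ are $\theta$ times those of $\gamma$. The derivation of (18) therefore applies, with $\gamma^\theta_{k_0}$ on the left-hand side. Its right-hand side is at most $\gamma_0<1$, so
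$$\operatorname{dist}(\lambda+\gamma_0,\Sigma(A))\le3\gamma_0.\tag{19}$$

The open disc of radius $1/2$ about $\lambda_*$ contains at most $n$ points of $\Sigma(A)$. Each lies within $3\gamma_0$ of at most one of the circles about $\lambda_*$ with radii $9q\gamma_0$, $1\le q\le n+1$. One of these circles, of radius $\varrho$ say, is therefore at distance greater than $3\gamma_0$ from $\Sigma(A)$. By (19), no profile $\gamma^\theta$ has an eigenvalue on the boundary of
$$\mathbb D=\{\lambda:|\lambda+\gamma_0-\lambda_*|\le\varrho\}.$$

It remains to follow an eigenvalue from $\theta=0$ to $\theta=1$. Put
$$\mathcal G_\theta=\operatorname{diag}\big((M+1+jk+\gamma_k^\theta)^{-1}\big),\qquad\mathcal R_\theta=(Id-\mathcal G_\theta\mathcal A)^{-1}\mathcal G_\theta,$$
with $1/\infty=0$. The inverse exists because $\|\mathcal G_\theta\mathcal A\|\le M/(M+1)$. Both operators are compact and norm-continuous in $\theta\in[0,1]$. By (14), the nonzero eigenvalues of $\mathcal R_\theta$ are exactly the numbers $(M+1-\lambda)^{-1}$, where $\lambda$ is an eigenvalue for $\gamma^\theta$.

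The map $\lambda\mapsto(M+1-\lambda)^{-1}$ sends $\mathbb D$ to a closed disc that does not contain $0$. The boundary of this disc avoids the spectrum of every $\mathcal R_\theta$, so the associated Riesz projection has constant rank [17]. The rank is positive at $\theta=0$, where $\lambda_*-\gamma_0$ is an eigenvalue for the profile. Hence $H_m^g(A)$ has an eigenvalue in $\mathbb D$, and
$$\alpha(H_m^g(A))\ge\alpha_F(A)-\gamma_0-\varrho\ge\alpha_F(A)-(9n+10)\gamma_0 .\qquad∎$$

We can now solve the problem of Section III.

**Theorem 5.** *Let $n\ge2$, $M>1/2$ and $V\ge\pi M$. For every $m\ge0$, the least worst-case error of a harmonic model of order $m$ on $\mathcal C_n(M,V)$ satisfies*
$$\frac{\min\{1,(M-\frac12)/2\}}{32}\,(2m+1)^{-\frac1{n-1}}\le e_m\le C\,(m+1)^{-\frac1{n-1}}.$$
*If instead $M<1/2$, then $e_m=0$.*

*Proof.* The lower bound is (11) with $d=1$ and $N=2m+1$, together with $e(H)\ge\operatorname{gap}(H)/2$. The upper bound is (17) with $g=g_0$. The last assertion is Proposition 1. ∎

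Say that a model *resolves the margin $\epsilon$* if, on $\mathcal C_n(M,V)$, equation (7) has a positive definite solution whenever $\alpha_F(A)\le-\epsilon$ and has none whenever $\alpha_F(A)\ge\epsilon$.

**Corollary 1.** *Let $n\ge2$, $V\ge\pi M$ and $0<\epsilon<M-\frac12$. Put $\kappa=\min\{1,(M-\epsilon-\frac12)/2\}$. A harmonic model of order $m$ that resolves the margin $\epsilon$ must satisfy*
$$2m+1\ge\Big(\frac\kappa{32\,\epsilon}\Big)^{n-1}.$$
*Conversely, $H_m^{g_0}$ resolves this margin as soon as $m+1\ge(C/\epsilon)^{n-1}$.*

*Proof.* The map $\tilde H(A)=H(A-\epsilon Id)$ is a harmonic model on $\mathcal C_n(M-\epsilon,V)$. It is Hurwitz on the corresponding test family. Since $H(\epsilon Id)$ is not Hurwitz, (H2) gives $\alpha(\tilde H(0))\ge-2\epsilon$. Thus $\operatorname{gap}(\tilde H)\le2\epsilon$, and (11) applies. The converse follows from (17). ∎

At a fixed small margin, the required size is exponential in the number of states. For $M=3$, $\epsilon=10^{-3}$ and five complex states, one needs $2m+1>9\cdot10^5$.

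## VII. Example

Take $n=2$, $\nu=1$, $z=a>0$ and $v=(a,-a)$ in (9):
$$A(t)=\begin{pmatrix}a+\frac j2&ae^{jt}\\-ae^{-jt}&-a-\frac j2\end{pmatrix},\qquad\Sigma(A)=\tfrac j2+j\mathbb Z .$$
For any diagonal damping $(\gamma_k)$, the matrix $\mathcal A_m-\mathcal N_m-\Gamma_m$ splits into blocks. For $-m\le k<m$, the first component at harmonic $k+1$ and the second component at harmonic $k$ form the block
$$-j(k+\tfrac12)Id+K_k,\qquad K_k=\begin{pmatrix}a-\gamma_{k+1}&a\\-a&-a-\gamma_k\end{pmatrix}.$$
Two components remain unpaired. Their eigenvalues are
$$a-\gamma_{-m}+j(m+\tfrac12),\qquad-a-\gamma_m-j(m+\tfrac12).$$

Without damping, each $K_k$ is nilpotent, so the blocks give Floquet exponents exactly. One unpaired eigenvalue nevertheless has real part $a$ at every order. This is the phenomenon of [4] in closed form.

With positive damping, $K_k$ has negative trace and determinant $\gamma_k\gamma_{k+1}-a(\gamma_k-\gamma_{k+1})$. The model is therefore Hurwitz if and only if
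$$\frac1{\gamma_{-m}}<\frac1a\qquad\text{and}\qquad\frac1{\gamma_{k+1}}-\frac1{\gamma_k}<\frac1a\quad(-m\le k<m).$$
Summing these inequalities gives $\gamma_0>a/(m+1)$. The damping needed at the boundary cannot be switched off quickly without creating a new unstable eigenvalue, so some of it reaches the central harmonic. The profile $\gamma_k=g/(m+1-|k|)$ of (13) meets the conditions exactly when $g>a$.

A nonnegative damping with $\gamma_0=0$ always leaves an eigenvalue in the open right half-plane. Either $\gamma_{-m}=0$, or some $k<0$ has $\gamma_k>0=\gamma_{k+1}$ and hence $\det K_k<0$. Such a model is unstable for the stable system $A-\epsilon Id$ when $\epsilon>0$ is small.

## VIII. Conclusion

When the norm bound exceeds half the fundamental frequency, the loss of stability observed for Toeplitz truncations affects every nondissipative model satisfying (H1) and (H2). On classes with a prescribed bound on the variation, a diagonal damping removes it at every order. For complex $n$-state systems, the resulting abscissa error $O(m^{-1/(n-1)})$ has the best possible order among harmonic models. For several states and small margins, this gives a worst-case reason to prefer structured methods such as [4], [5] to solving the Lyapunov equation of a finite model.

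Three points are not settled here. For real systems and linear harmonic models, Remark 1 and Theorem 4 give algebraic lower and upper bounds with different exponents. For models whose free modes cluster near the dominant one, the only bound independent of the spacing is the first-order bound of Theorem 3. Finally, the constants $g_0$ and $C_g$ have not been made explicit.
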